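# A (5/3 + ε)-Approximation Algorithm for the Edge-Weighted Star Packing Problem in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with $n$ nodes and non-negative edge weights, and let $T \ge 2$ be an integer. The *edge-weighted $T$-star packing problem* asks for node-disjoint stars in $G$, each with at most $T$ edges, of maximum total weight.

Babenko and Gusakov approximated this problem within a factor of $\frac94\frac{T}{T+1}$. A later result of Kutiel and Rawitz implies a factor of 2, which is better for $T > 8$.

We give a deterministic $(\frac53+\varepsilon)$-factor approximation algorithm that works for all $T \ge 2$, even if $T$ is part of the input. Its running time is $2^{O(1/\varepsilon^2)} n^{O(1)}$, which is polynomial for every fixed $\varepsilon > 0$. The main step uses the dual solution of an assignment problem to bound the objective from below by two monotone submodular functions, one of the centers and one of the leaves, minus a linear term.

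Small values of $T$ are handled by a single matching computation, which yields a factor of $\frac{2T}{T+1}$.

**Keywords and phrases** graph algorithms, approximation algorithms, star packings, weighted matchings, submodular functions.

## 1 Introduction

### 1.1 Preliminaries

A matching of maximum weight can be found in polynomial time. A natural extension is to let several chosen edges meet at a common node, provided that the components remain stars of bounded size.

▶ **Definition 1.** A *$T$-star* consists of a node, called its *center*, joined to between 1 and $T$ other nodes, called its *leaves*. A *$T$-star packing* in an undirected graph $G$ is a family of pairwise node-disjoint $T$-stars contained in $G$ (not necessarily as induced subgraphs).

Throughout, $G = (V,E)$ is a simple undirected graph, $n := |V|$, $T \ge 2$, and $w\colon E \to \mathbb{Q}_+$ are edge weights. The *weight* $w(\mathcal P)$ of a packing $\mathcal P$ is the total weight of its edges, and OPT denotes the largest such weight. A *$\rho$-factor approximation* is a packing of weight at least $\mathrm{OPT}/\rho$.

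Covering as many nodes as possible by a $T$-star packing is a polynomially solvable problem, see Hell and Kirkpatrick [8]. In contrast, Babenko and Gusakov [1] showed that the edge-weighted problem is NP-hard. They also obtained a $\frac94\frac{T}{T+1}$-factor approximation by rounding a max-cost flow.

Kutiel and Rawitz [9] studied a directed generalization with node capacities, known as *maximum carpool matching*. They expressed it as unconstrained submodular maximization, which gives a factor of 2. For unit weights and constant $T$, their local search achieves $\frac{2T}{T+1}+\varepsilon$.

With no bound on the size of stars one gets the *spanning star forest problem*, for which Nguyen et al. [12] gave a factor of 2 in the edge-weighted case. Better factors for the unweighted and node-weighted versions appear in [3]. One may also regard stars as sets of size at most $T+1$, but the guarantees for weighted set packing (see, e.g., [16]) grow linearly with $T$.

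Thus, to our knowledge, the best published factor for edge-weighted $T$-star packings is $\min\left(\frac94\frac{T}{T+1},\, 2\right)$.

### 1.2 Our Contribution

We prove that a factor of $\min\left(\frac{2T}{T+1},\, \frac53+\varepsilon\right)$ is achievable deterministically, in time that is polynomial for each fixed $\varepsilon>0$ (Theorem 10). In particular, the factor stays bounded away from 2 uniformly in $T$.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | $\ge 8$ |
|---|---|---|---|---|---|---|---|
| [1, 9] | 3/2 | 27/16 | 9/5 | 15/8 | 27/14 | 63/32 | 2 |
| Theorem 10 | 4/3 | 3/2 | 8/5 | 5/3 | $5/3+\varepsilon$ | $5/3+\varepsilon$ | $5/3+\varepsilon$ |

Section 2 refines the rounding procedure of [1] by confining the loss on odd cycles to a prescribed set of arcs. The factor $\frac{2T}{T+1}$ is an easy consequence, and it settles the range $T \le 5$.

Section 3 treats $T \ge 6$ and contains the main new idea. As in [9], we view the problem as that of choosing the centers. Making a node a center creates room for $T$ leaves but destroys a potential leaf, so the objective is not monotone. We separate these two effects using the dual prices of an assignment relaxation and the Mendelsohn–Dulmage theorem. The separation is accurate when the value of the relaxation is close to OPT. When the value is much larger, rounding the relaxation already gives a good packing. A trade-off of this kind between two algorithms was used for spanning star forests in [3].

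Section 4 solves the resulting submodular partitioning problem by combining known techniques. Running a continuous greedy process for time $\ln 4$ is an idea of Feldman, Naor, and Schwartz [5]; it corresponds to the MAX SAT rounding of Goemans and Williamson [6]. Linear costs are handled by the time-varying weights of Feldman [4] (see also [15]). The derandomization follows Buchbinder and Feldman [2].

We do not claim that the constant $\frac53$ is optimal. The proofs use the fact that $G$ is undirected and do not cover the directed problem of [9].

## 2 From Arc Sets to Packings

### 2.1 Notation and Tools

For a numerical function $\varphi$ on a finite set and a subset $U$ of its domain, write $\varphi(U) := \sum_{u\in U}\varphi(u)$. For a set function $g$, put $g(B \mid S) := g(S\cup B)-g(S)$ and $g(v\mid S) := g(\{v\}\mid S)$. If $g$ is monotone (non-decreasing) and submodular, then $g(B\mid S)$ is non-negative and non-increasing in $S$. Moreover, $\sum_{v\in B} g(v\mid S) \ge g(B)-g(S)$.

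Max-weight matchings in general graphs can be found in strongly polynomial time [13]. We also need four classical facts. Matchings are allowed to be empty.

**(F1)** *Egerváry's theorem* [13, Ch. 17]. In a bipartite graph, the maximum weight of a matching equals the minimum total of non-negative node prices such that the prices at the ends of each edge sum to at least its weight. Optimal prices can be found in strongly polynomial time.

**(F2)** *The Mendelsohn–Dulmage theorem* [11]. For matchings $M_1, M_2$ in a bipartite graph, some matching $M\subseteq M_1\cup M_2$ covers all left nodes covered by $M_1$ and all right nodes covered by $M_2$.

**(F3)** *Submodularity of assignments* [14, 10]. Let $U$ be one side of an edge-weighted bipartite graph. For $Z \subseteq U$, let $\varphi(Z)$ be the maximum weight of a matching that avoids $U-Z$. Then $\varphi$ is non-negative, monotone, and submodular. (Edges of negative weight are never used.)

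**(F4)** *Harris' inequality* [7]. If $A$ is a non-decreasing and $B$ is a non-increasing function of finitely many independent 0/1 variables, then $\mathbb E[AB]\le \mathbb E[A]\,\mathbb E[B]$.

### 2.2 Rounding Feasible Arc Sets

Each edge $\{u,v\}$ of $G$ gives rise to two arcs $(u,v)$ and $(v,u)$, both of the same weight as the edge. The following relaxation of packings comes from [1].

▶ **Definition 2.** A set $F$ of such arcs is *$T$-feasible* if all out-degrees in $(V,F)$ are at most $T$ and all in-degrees are at most 1. For $(v,u)\in F$ we call $v$ the *parent* of $u$, and $u$ a *child* of $v$.

▶ **Lemma 3.** *Let $F$ be $T$-feasible and let $F'\subseteq F$. Suppose that every node that has $T$ children and lies on an odd directed cycle of $F$ is the tail of an arc in $F'$. Then one can find, in strongly polynomial time, a $T$-star packing $\mathcal P$ with*
$$2w(\mathcal P)\ \ge\ w(F)-\tfrac13 w(F').$$

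**Proof.** It suffices to treat each weakly connected component separately, so assume that $F$ is connected. Since in-degrees are at most 1, $F$ is an out-tree or a directed cycle with out-trees growing from its nodes.

**Case I:** $F$ has no odd cycle (a cycle of length 2 is allowed). Color the nodes with two colors so that the ends of every arc differ. The arcs whose tails have a given color form a $T$-star packing. These two packings have total weight $w(F)$, and we take the heavier one.

**Case II:** $F$ has a cycle $z_0,\dots,z_{l-1}$ of odd length $l\ge3$. Put $e_i:=\{z_i,z_{i+1}\}$, with indices modulo $l$. For each $i$ consider two patterns on the cycle:

- Pattern $A_i$ has edges $e_{i-1},e_i$ and $e_{i+2},e_{i+4},\dots,e_{i+l-3}$. Its centers are $z_i$ and $z_{i+2},z_{i+4},\dots,z_{i+l-3}$. (For $l=3$ the lists starting at $i+2$ are empty.)
- Pattern $B_i$ has edges $e_{i+1},e_{i+3},\dots,e_{i+l-2}$. Its centers are $z_i$ and $z_{i+1},z_{i+3},\dots,z_{i+l-2}$.

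Extend each pattern to the out-trees. A node off the cycle is a center exactly when its parent is not, and a tree arc is taken exactly when its tail is a center.

Counted with multiplicity, $A_i$ and $B_i$ together have $l$ edges and $l$ centers on the cycle. By rotational symmetry, each cycle edge occurs in exactly $l$ of the $2l$ patterns, and each cycle node is a center in exactly $l$ of them. By induction on depth, the latter also holds for nodes off the cycle. Hence the extended patterns have total weight $l\cdot w(F)$.

In every extended pattern, each edge joins a center to a non-center, and each non-center meets at most one edge. A cycle node has at most $T-1$ children off the cycle. Therefore all degrees are at most $T$, except that $z_i$ may have degree $T+1$ in $A_i$. If this happens, then $z_i$ has $T$ children and is joined to all of them, and we delete one edge that corresponds to an arc of $F'$ leaving $z_i$.

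Distinct deletions use arcs with distinct tails. We thus obtain $2l$ packings of total weight at least $l\cdot w(F)-w(F')$. Since $l\ge3$, the heaviest of them is as required. ◀

### 2.3 Small Stars

Build a graph $G'$ from $G$ as follows. Double the weights of the original edges. For each $v\in V$ add $T-1$ new nodes, called *copies* of $v$. Join each of them to every neighbor $u \in V$ of $v$ by an edge of weight $w(\{u,v\})$.

An optimal packing yields a matching in $G'$: in each star, keep a heaviest edge as an original edge and match the other leaves to copies of the center. The heaviest edge is counted twice, so this matching has weight at least $\frac{T+1}{T}\mathrm{OPT}$.

Now compute a max-weight matching $M$ in $G'$. Replace each original edge of $M$ by its two arcs, and each edge between $u$ and a copy of $v$ by the arc $(v,u)$. The resulting set $F$ is $T$-feasible and has the same weight as $M$. A node with $T$ children must be covered by an original edge of $M$. It therefore lies on a cycle of length 2, and hence on no other cycle of $F$. So Lemma 3 applies with $F'=\emptyset$, and we get:

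▶ **Theorem 4.** *For $T \ge 2$, the edge-weighted $T$-star packing problem has a strongly polynomial $\frac{2T}{T+1}$-factor approximation algorithm.*

## 3 Reduction to Submodular Partitioning

In this section $T\ge6$. We may also assume that $T\le\max(6,n)$, since no star has $n$ leaves.

### 3.1 Auxiliary Graph and Prices

Give each node $v \in V$ a set of $T$ *slots*. Of these, $T-1$ are *ordinary* and one is *spare*. Let $H$ be the bipartite graph whose left side is $V$ and whose right side is the set of all slots. Whenever $u$ and $v$ are adjacent in $G$, join $u$ to every slot $\sigma$ of $v$ by an edge of weight $w(u,\sigma):=w(\{u,v\})$.

The *discounted weight* of this edge is $w(u,\sigma)$ if $\sigma$ is ordinary and $\frac23 w(u,\sigma)$ if $\sigma$ is spare. Let $D$ be the maximum discounted weight of a matching in $H$.

▶ **Lemma 5.** *A $T$-star packing $\mathcal P_1$ with $w(\mathcal P_1)\ge D/2$ can be found in strongly polynomial time.*

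**Proof.** Take a matching of discounted weight $D$. Put $(v,u)$ into $F$ whenever $u$ is matched to a slot of $v$, and also into $F'$ if this slot is spare. Then $F$ is $T$-feasible and $w(F)-\frac13w(F')=D$. A node with $T$ children uses its spare slot, so Lemma 3 applies. ◀

By (F1), we can compute non-negative prices $\pi(u)$ of left nodes and $\lambda(\sigma)$ of slots that sum to $D$ and satisfy, on every edge of $H$,
$$\pi(u)+\lambda(\sigma)\ \ge\ \begin{cases} w(u,\sigma) & \text{if $\sigma$ is ordinary},\\ \frac23\, w(u,\sigma) & \text{if $\sigma$ is spare}.\end{cases}\tag{1}$$

The ordinary slots of a node $v$ are interchangeable. After averaging we may therefore assume that they have a common price $\lambda_v$. Let $\Lambda(v)$ be the total price of all slots of $v$. Then
$$D=\pi(V)+\Lambda(V),\qquad \Lambda(v)\ \ge\ (T-1)\lambda_v\ \ge\ 5\lambda_v.\tag{2}$$

For an edge $e=\{u,\sigma\}$ of $H$, define its *slack* and its *excess* by
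$$s(e):=\max\bigl(0,\ \pi(u)+\lambda(\sigma)-w(e)\bigr),\qquad \xi(e):=\max\bigl(0,\ w(e)-\pi(u)-\lambda(\sigma)\bigr).$$

For a matching $M$ in $H$, let $\pi[M]$ and $\lambda[M]$ be the total prices of the left nodes and of the slots covered by $M$, respectively. Then
$$w(M)=\pi[M]+\lambda[M]-s(M)+\xi(M).\tag{3}$$

### 3.2 Splitting the Objective

Consider a partition $(C,L)$ of $V$ into potential centers and potential leaves; empty parts are allowed. Let $H(C,L)$ be the subgraph of $H$ induced by the left nodes in $L$ and the slots of nodes in $C$. Every matching in $H(C,L)$ defines a $T$-star packing of the same (undiscounted) weight. Let $f(C)$ be the maximum weight of such a matching. Define
$$g_1(C):=\pi(C)+\max_M\bigl(\pi[M]-s(M)\bigr),\qquad g_2(L):=\Lambda(L)+\max_M\bigl(\lambda[M]-s(M)\bigr),$$
where $M$ ranges over matchings in $H(C,L)$. Each of $C$ and $L$ determines the other, so $g_1$ and $g_2$ are functions on $2^V$. Each can be evaluated by one bipartite matching computation.

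▶ **Lemma 6.** *The functions $g_1$ and $g_2$ are non-negative, monotone, and submodular. Moreover, $g_1\le\pi(V)$ and $g_2\le\Lambda(V)$.*

**Proof.** Give each edge $e=\{u,\sigma\}$ of $H$ the value $\pi(u)-s(e)$. For each left node $u$ add a right node $u^*$, joined only to $u$ by an edge of value $\pi(u)$. Let $\varphi$ be the function in (F3) for the right side of this graph. Let $Z_C$ consist of the slots of nodes in $C$ and of the nodes $u^*$ with $u\in C$.

No edge at $u$ has value above $\pi(u)$. Hence $\varphi\le\pi(V)$, and some matching attaining $\varphi(Z_C)$ matches every $u\in C$ to $u^*$. Its other edges form a best matching in $H(C,V-C)$. Thus $g_1(C)=\varphi(Z_C)$. The map $C\mapsto Z_C$ preserves unions and intersections, so $g_1$ inherits the required properties from $\varphi$.

For $g_2$ we exchange the roles of the sides. Give $e=\{u,\sigma\}$ the value $\lambda(\sigma)-s(e)$. For each slot $\sigma$ add a left node $\sigma^*$, joined only to $\sigma$ by an edge of value $\lambda(\sigma)$. Let $\psi$ be the function in (F3) for the left side. Let $Z'_L$ consist of $L$ and of the nodes $\sigma^*$ for all slots $\sigma$ of nodes in $L$. As before, $\psi \le \Lambda(V)$, and some matching attaining $\psi(Z'_L)$ matches each of these slots $\sigma$ to $\sigma^*$. Hence $g_2(L)=\psi(Z'_L)$, and the claim follows. ◀

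The two maxima in the definition of $g_1$ and $g_2$ may be attained by different matchings. The next lemma merges them into one.

▶ **Lemma 7.** *For every partition $(C,L)$ of $V$,*
$$f(C)\ \ge\ g_1(C)+g_2(L)-\pi(C)-\Lambda(L).$$

**Proof.** Let $M_1$ and $M_2$ attain the maxima in $g_1(C)$ and $g_2(L)$. Apply (F2) in $H(C,L)$ to get a matching $M\subseteq M_1\cup M_2$. Prices and slacks are non-negative, so
$$\pi[M]\ge\pi[M_1],\qquad \lambda[M]\ge\lambda[M_2],\qquad s(M)\le s(M_1)+s(M_2).$$
Since $\xi\ge0$, equation (3) gives $w(M)\ge\bigl(\pi[M_1]-s(M_1)\bigr)+\bigl(\lambda[M_2]-s(M_2)\bigr)$. ◀

We now estimate these functions at an optimal solution. Fix an optimal packing, let $C^*$ be its set of centers, and put $L^*:=V-C^*$. Define
$$g^*:=g_1(C^*)+g_2(L^*),\qquad h^*:=\pi(C^*)+\Lambda(L^*),\qquad \mu(v):=\min\bigl(\pi(v),\Lambda(v)\bigr).$$

▶ **Lemma 8.** *For $T\ge 6$,*
$$\tfrac34\,(g^*+D)-\tfrac75\,h^*+\tfrac25\,\mu(V)\ \ge\ \tfrac32\,\mathrm{OPT}.$$

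**Proof.** Represent the optimal packing by a matching $M$ in $H(C^*,L^*)$, and put $p:=\pi[M]+\lambda[M]$. Using $M$ in both maxima gives $g^*\ge h^*+p-2s(M)$.

The left nodes and slots whose prices make up $h^*$ lie outside $H(C^*,L^*)$. Hence $D\ge h^*+p$. Adding these inequalities and applying (3), we obtain
$$g^*+D\ \ge\ 2h^*+2\bigl(\mathrm{OPT}-\xi(M)\bigr).$$
It therefore remains to prove that
$$\tfrac1{10}\,h^*+\tfrac25\,\mu(V)\ \ge\ \tfrac32\,\xi(M).\tag{4}$$

Let $e=\{u,\sigma\}\in M$ have positive excess. By (1), $\sigma$ is the spare slot of some $v\in C^*$. We apply (1) three times:

- The edge $e$ itself gives $\xi(e)\le\frac13w(e)$.
- An edge from $u$ to an ordinary slot of $v$ gives $\xi(e)\le w(e)-\pi(u)\le\lambda_v$.
- An edge from $v$ to an ordinary slot of $u$ gives $\pi(v)+\lambda_u\ge w(e)$. This edge exists because $G$ is undirected.

The first and third bounds imply $\pi(v)+\lambda_u\ge3\xi(e)$. The second bound and (2) imply $\Lambda(v)\ge3\xi(e)$. Hence $\mu(v)+\lambda_u\ge3\xi(e)$. Using $\pi(v)\ge\mu(v)$ and $\Lambda(u)\ge5\lambda_u$, we conclude that
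$$\tfrac1{10}\bigl(\pi(v)+\Lambda(u)\bigr)+\tfrac25\,\mu(v)\ \ge\ \tfrac12\bigl(\mu(v)+\lambda_u\bigr)\ \ge\ \tfrac32\,\xi(e).$$

Each node has only one spare slot. So distinct edges of $M$ with positive excess have distinct centers $v\in C^*$ and distinct leaves $u\in L^*$. Summing over these edges proves (4). ◀

### 3.3 Approximation

We use the following result, whose proof is postponed to Section 4. For a partition $X=(X_1,X_2)$ of $V$, write $g(X):=g_1(X_1)+g_2(X_2)$ and $c(X):=c_1(X_1)+c_2(X_2)$.

▶ **Theorem 9.** *Let $g_1,g_2\colon 2^V\to\mathbb Q_+$ be monotone submodular functions. Let $c_1,c_2\colon V\to\mathbb Q_+$ be costs with $\min(c_1(v),c_2(v))=0$ for all $v$. Let $\delta=1/r$ for an integer $r\ge10$. Using $2^{O(r^2)}n^{O(1)}$ arithmetic operations and evaluations of $g_1,g_2$, one can deterministically find a partition $X$ of $V$ such that, for every partition $Y$ of $V$,*
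$$g(X)-c(X)\ \ge\ \frac{3-5\delta}{4}\,g(Y)-\frac75\,c(Y).$$

Apply Theorem 9 to the functions of Lemma 6 with costs
$$c_1(v):=\pi(v)-\mu(v),\qquad c_2(v):=\Lambda(v)-\mu(v).$$
Let $X=(C,L)$ be the resulting partition. Compute a packing $\mathcal P_2$ of weight $f(C)$ by one more bipartite matching computation. The algorithm returns the heavier of $\mathcal P_1$ and $\mathcal P_2$.

For the analysis take $Y=(C^*,L^*)$. Then $g(Y)=g^*$ and $c(Y)=h^*-\mu(V)$. Also $g^*\le D$ by Lemma 6 and (2). Applying Lemma 7, Theorem 9, and Lemma 8 in this order, we get
$$\begin{aligned}
w(\mathcal P_2)\ &\ge\ g(X)-c(X)-\mu(V)\\
&\ge\ \tfrac34\,g^*-\tfrac75\,h^*+\tfrac25\,\mu(V)-\tfrac{5\delta}4\,D\\
&\ge\ \tfrac32\,\mathrm{OPT}-\tfrac{3+5\delta}4\,D.
\end{aligned}$$

By Lemma 5, $D\le2w(\mathcal P_1)$. Consequently,
$$\tfrac32\,\mathrm{OPT}\ \le\ \tfrac{3+5\delta}{2}\,w(\mathcal P_1)+w(\mathcal P_2)\ \le\ \tfrac52\,(1+\delta)\max\bigl(w(\mathcal P_1),w(\mathcal P_2)\bigr).$$

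The approximation factor is thus $\frac53(1+\delta)$, which is at most $\frac53+\varepsilon$ for $r:=\max(10,\lceil2/\varepsilon\rceil)$. This covers $T\ge6$. For $T\le5$ we have $\frac{2T}{T+1}\le\frac53$, so running the algorithm of Theorem 4 in addition gives our main result for all $T$.

▶ **Theorem 10.** *Let $0<\varepsilon\le1$. Given an undirected graph with non-negative edge weights and an integer $T\ge2$, one can deterministically compute a $T$-star packing whose weight is within a factor of*
$$\min\left(\frac{2T}{T+1},\ \frac53+\varepsilon\right)$$
*of the maximum, using $2^{O(1/\varepsilon^2)}n^{O(1)}$ arithmetic operations. For fixed $\varepsilon$ the algorithm runs in polynomial time.*

## 4 Proof of Theorem 9

The proof has two phases. The first builds random sets $R_1,R_2\subseteq V$, which may overlap. The second turns them into a partition. Both sets depend on only $O(r^2)$ coins, so the algorithm computes all expectations exactly by enumerating the outcomes.

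### 4.1 Greedy Phase

Let $N$ be the largest integer with $(1-\delta)^N\ge\frac14$, and put $q:=\frac{1+\delta}{1+2\delta}$. We claim that
$$N\delta\le\frac75,\qquad q^N\le\frac{1+5\delta}4.\tag{5}$$

The first bound holds because $e^{-N\delta}\ge\frac14$ and $\ln4<\frac75$. For the second, note that
$$\frac q{1-\delta}=1+\frac{2\delta^2}{1+\delta-2\delta^2}\le e^{2\delta^2}.$$
By the maximality of $N$ we have $(1-\delta)^N<\frac1{4(1-\delta)}$, and so $4q^N\le e^{2.8\delta}/(1-\delta)$. The right-hand side is convex in $\delta$, equals 1 at $\delta=0$, and is less than $1.5$ at $\delta=0.1$. Hence it is at most $1+5\delta$ on $[0,0.1]$, which proves (5).

The phase consists of $N$ rounds. Each round has its own $r$ coins. All $Nr$ coins are independent and show heads with probability $\delta$.

A *ticket* is a pair $(i,j)$, where $i\in\{1,2\}$ is its *side* and $j$ is a coin. Nodes collect tickets, starting with none. At any moment, $R_i$ is the random set of nodes that hold a ticket $(i,j)$ whose coin $j$ shows heads. Define
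$$\Phi:=\mathbb E\bigl[g_1(R_1)+g_2(R_2)\bigr].$$

Put $b_k:=q^{N-k}$ and $a_k:=b_k/(1+2\delta)$. In round $k=1,\dots,N$, scan the nodes in any order. Give each node $v$ one ticket $(i,j)$, with $j$ a coin of this round, that maximizes the *score*
$$a_k\cdot(\text{the resulting increase of }\Phi)-\delta\,c_i(v).$$

Let $\Phi_k$ be the value of $\Phi$ after round $k$, and $\Phi_0$ its initial value. Let $K_k$ be the sum of the terms $\delta c_i(v)$ over the tickets given in round $k$. The chosen scores in this round add up to $a_k(\Phi_k-\Phi_{k-1})-K_k$.

▶ **Lemma 11.** *For every partition $Y$ of $V$ and every $k=1,\dots,N$,*
$$b_k\Phi_k-b_{k-1}\Phi_{k-1}-K_k\ \ge\ (b_k-b_{k-1})\,g(Y)-\delta\,c(Y).$$

**Proof.** Here $R_i$ denotes the random set at the end of round $k$, and $j$ ranges over the coins of this round. Let $B_{ij}$ be the set of nodes that received the ticket $(i,j)$. The set $R_i\cup B_{ij}$ does not depend on coin $j$, and it equals $R_i$ when $j$ shows heads.

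Consider the moment when a node $v\in Y_i$ is scanned. Let $S_i\subseteq R_i$ be the random set of side $i$ at that moment. The ticket $(i,j)$ would increase $\Phi$ by
$$\mathbb E\bigl[\mathbf 1_{\{j\text{ heads}\}}\,g_i(v\mid S_i)\bigr]\ \ge\ \delta\,\mathbb E\bigl[g_i(v\mid R_i\cup B_{ij})\bigr].$$
Summed over $v\in Y_i$, the right-hand sides give at least
$$\delta\Bigl(g_i(Y_i)-\mathbb E[g_i(R_i)]-\mathbb E[g_i(B_{ij}\mid R_i)]\Bigr).$$

The score chosen for $v \in Y_i$ is at least the average score of the $r$ tickets of side $i$. Therefore
$$a_k(\Phi_k-\Phi_{k-1})-K_k\ \ge\ a_k\delta\,\bigl(g(Y)-\Phi_k-\Delta\bigr)-\delta\,c(Y),\tag{6}$$
where $\Delta:=\frac1r\sum_{i,j}\mathbb E[g_i(B_{ij}\mid R_i)]$.

To bound $\Delta$, pass from $\Phi_{k-1}$ to $\Phi_k$ by adding the tickets of round $k$ one coin at a time. Let $S'_i\subseteq R_i$ be the random sets just before coin $j$ is added. They are independent of coin $j$, so this step increases $\Phi$ by
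$$\delta\sum_i\mathbb E[g_i(B_{ij}\mid S'_i)]\ \ge\ \frac1r\sum_i\mathbb E[g_i(B_{ij}\mid R_i)].$$
Hence $\Delta\le\Phi_k-\Phi_{k-1}$. Substituting this into (6) yields
$$a_k(1+2\delta)\,\Phi_k-a_k(1+\delta)\,\Phi_{k-1}-K_k\ \ge\ a_k\delta\,g(Y)-\delta\,c(Y).$$
Finally, $a_k(1+2\delta)=b_k$ and $a_k(1+\delta)=b_{k-1}$, so that $a_k\delta=b_k-b_{k-1}$. ◀

Sum Lemma 11 over all rounds. Since $b_N=1$, $b_0=q^N$, and $\Phi_0\ge0$, the bounds (5) give
$$\Phi_N-\sum_{k=1}^NK_k\ \ge\ \frac{3-5\delta}4\,g(Y)-\frac75\,c(Y).\tag{7}$$

### 4.2 Rounding Phase

Let $p_i(v):=\Pr[v\in R_i]$ and consider the potential
$$\Psi:=\Phi-\sum_{v\in V}\bigl(p_1(v)c_1(v)+p_2(v)c_2(v)\bigr).$$

Suppose that a node $v$ ends the greedy phase with $n_i$ tickets of side $i$. These tickets have distinct coins, so $p_i(v)=1-(1-\delta)^{n_i}\le\delta n_i$. It follows that $\Psi$ is at least the left-hand side of (7).

Since $n_1+n_2=N$, we also have $(1-p_1(v))(1-p_2(v))=(1-\delta)^N\ge\frac14$. By the inequality of arithmetic and geometric means,
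$$p_1(v)+p_2(v)\le1.\tag{8}$$

To *settle* $v$ on side $i$ means to discard its tickets, put $v$ into $R_i$ in every outcome, and keep it out of the other set in every outcome. The values $p_1(v)$, $p_2(v)$, $\Phi$, and $\Psi$ are updated accordingly. This does not affect (8) for other nodes.

▶ **Lemma 12.** *Any unsettled node $v$ can be settled on one of the two sides without decreasing $\Psi$.*

**Proof.** Let $\Psi^-$ be the value that $\Psi$ would take if $v$ were excluded from both sets. Put $d_i:=\mathbb E[g_i(v\mid R_i-\{v\})]$. Settling $v$ on side $i$ results in the value $\Psi^-+d_i-c_i(v)$.

Regard heads as 1 and tails as 0. The indicator of $v\in R_i$ is a non-decreasing function of the coins, while $g_i(v\mid R_i-\{v\})$ is a non-increasing one. By (F4),
$$\mathbb E[g_i(R_i)]-\mathbb E[g_i(R_i-\{v\})]=\mathbb E\bigl[\mathbf 1_{\{v\in R_i\}}\,g_i(v\mid R_i-\{v\})\bigr]\le p_i(v)\,d_i.$$

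Both $d_i$ are non-negative and one of the costs $c_i(v)$ is zero, so $\max_i(d_i-c_i(v))\ge0$. Together with (8) this gives
$$\Psi\ \le\ \Psi^-+\sum_ip_i(v)\bigl(d_i-c_i(v)\bigr)\ \le\ \Psi^-+\max_i\bigl(d_i-c_i(v)\bigr).$$
We settle $v$ on a side attaining the maximum. ◀

After all nodes have been settled, $(R_1,R_2)$ is a fixed partition $X$ of $V$, and $\Psi=g(X)-c(X)$. The inequality in Theorem 9 now follows from (7).

The two phases compute $O(Nrn)$ expectations in total. Each is a sum over at most $2^{Nr}$ outcomes, and $Nr\le\frac75r^2$ by (5). This gives the claimed running time and completes the proof of Theorem 9. ◀
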